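\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NN}{\mathrm{NN}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Simultaneous ReLU Network Approximation for Smooth Functions
beyond the First Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well deep ReLU networks approximate smooth functions at orders of differentiability above one. For $f\in C^s([0,1]^d)$, we construct a network of width $\mathcal O(N)$ and depth $\mathcal O(L)$ with error $\mathcal O((N^2L^2\log N)^{-(s-r)/d})$ in $\W^{r,p}$, for $0\le r<1+1/p$. The range is maximal, since no nonaffine ReLU network belongs to $\W^{1+1/p,p}$ when $p<\infty$. The rate extends to $r=2$ in the sense of measures. The Hessian of the same network and its variation in the nuclear norm match those of $f$, up to $\mathcal O((N^2L^2\log N)^{-(s-2)/d})$ per unit volume, on every box with sides at least $N^{-L}$. If $s\ge3$ and $f$ is strongly convex, the network can be chosen convex. Lower bounds show that these rates are optimal, including the logarithm, when $L$ is at most polynomial in $N$ or $N$ is bounded.
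\end{abstract}

\section{Introduction}

Deep neural networks are widely used as trial functions for partial differential equations (PDEs) and inverse problems. The error of a trained network has contributions from approximation, optimization and generalization, and this paper concerns the first. In these applications the loss involves derivatives, so the approximation error has to be measured at the order that appears in the loss.

For networks with the rectified linear unit (ReLU), Hon and Yang \cite[Theorem 1.1]{HY} gave the following estimate at order one. A function in $C^s([0,1]^d)$ is approximated in $\W^{1,p}$, $p<\infty$, with error $\mathcal O((NL)^{-2(s-1)/d})$ by a network of width $\mathcal O(N\log N)$ and depth $\mathcal O(L\log L)$. For higher orders they change the activation. A ReLU network, however, has more than one derivative. It lies in $\W^{r,p}$ for every $r<1+1/p$, and its Hessian is a finite measure whose mass is used as a regularizer \cite{ACU}. We extend their theorem to this whole range and to the Hessian, keeping the ReLU activation.

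Throughout, $d\ge1$ and $s\ge2$ are integers, $\Omega=(0,1)^d$, and
\[
\F^s=\{f\in C^s([0,1]^d):\ \|\partial^\alpha f\|_{L^\infty}\le1\text{ for }|\alpha|\le s\}.
\]
Let $\|\cdot\|_*$ be the nuclear norm of a matrix, that is, the sum of its singular values. For a ReLU network $\phi$, let $D^2\phi$ be its Hessian measure on $\Omega$ and $|D^2\phi|$ the variation of this measure in the nuclear norm. For $0<\lambda\le1$ we define the error of order two by
\begin{equation}\label{eq:E}
\E_\lambda(f,\phi)=\sup_A\frac1{|A|}\left(\Big\|D^2\phi(A)-\int_AD^2f\Big\|_*
+\Big|\,|D^2\phi|(A)-\int_A\|D^2f\|_*\Big|\right),
\end{equation}
where $A\subset\Omega$ runs over the open axis-parallel boxes with all sides at least $\lambda$. The first term compares local means of the Hessians. The second allows no cancellation: it excludes superfluous oscillation of $\nabla\phi$, including oscillation at scales below $\lambda$. Our main result is as follows.

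\begin{theorem}\label{thm:main}
There is $C=C(s,d)$ with the following property. Let $f\in\F^s$, let $N\ge2$ and $L\ge1$ be integers, and put $n=N^2L^2\log_2N$. Then a single ReLU network $\phi$ of width $CN$ and depth $CL$ satisfies all of the following.
\begin{enumerate}[label=(\alph*)]
\item For $0\le r\le1$ and $1\le p\le\infty$,
\[
\|f-\phi\|_{\W^{r,p}(\Omega)}\le Cn^{-(s-r)/d}.
\]
\item For $1\le p<\infty$ and $1<r<1+1/p$,
\[
\|f-\phi\|_{\W^{r,p}(\Omega)}\le Cn^{-(s-r)/d}+C\Big(\frac{2-r}{1+p-rp}\Big)^{1/p}N^{-(2-r)L}.
\]
\item For $\lambda=N^{-L}$,
\[
\E_\lambda(f,\phi)\le Cn^{-(s-2)/d}.
\]
\end{enumerate}
\end{theorem}

Part (a) with $r=1$ removes the logarithms from the width and depth in \cite{HY}, gains a power of $\log N$ in the error, and includes $p=\infty$. Our main contribution is in (b) and (c). The second term of (b) is negligible once the depth exceeds a constant depending on $r$, which gives bounds in terms of the actual width and depth.

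\begin{corollary}\label{cor:plain}
Fix $(r,p)$ as in (a) or (b), and fix $a>0$. There are $C,N_0,L_0$, depending only on $s,d,r,p,a$, such that for $N\ge N_0$, $L\ge L_0$ and $f\in\F^s$, some ReLU network $\phi$ of width $N$ and depth $L$ satisfies
\[
\|f-\phi\|_{\W^{r,p}(\Omega)}\le C(N^2L^2\log N)^{-(s-r)/d},\qquad
\E_{(NL)^{-a}}(f,\phi)\le C(N^2L^2\log N)^{-(s-2)/d}.
\]
In particular, $\mathcal O(\varepsilon^{-d/(2(s-r))})$ parameters suffice for an error $\varepsilon$ in $\W^{r,p}(\Omega)$.
\end{corollary}

For a strongly convex target, the sign of the Hessian can be preserved exactly.

\begin{theorem}\label{thm:convex}
Let $s\ge3$ and $\mu>0$, and suppose that $f\in\F^s$ satisfies $D^2f\succeq\mu I$ on $[0,1]^d$. If $n\ge n_0(s,d,\mu)$, then Theorem \ref{thm:main} holds with $C=C(s,d,\mu)$ and a network $\phi$ that is convex on $[0,1]^d$.
\end{theorem}

Our last theorem shows that the range and the rates are sharp. We write $\NN(N,L)$ for the ReLU networks of width $N$ and depth $L$.

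\begin{theorem}\label{thm:lower}
Let $N\ge2$, $L\ge1$, $1\le p\le\infty$ and $V=N^2L^2\min\{\log_2(NL),N\}$.
\begin{enumerate}[label=(\alph*)]
\item If $r>1$ and $r\ge1+1/p$, every ReLU network in $\W^{r,p}(\Omega)$ is affine on $\Omega$.
\item For $0\le r<2$ there is $c=c(s,d,r,p)>0$ such that
\[
\sup_{f\in\F^s}\inf_{\phi\in\NN(N,L)}\|f-\phi\|_{\W^{r,p}(\Omega)}
\ge c\big(V^{-(s-r)/d}+(N+1)^{-(2-r)L}\big).
\]
\item There is $c=c(s,d)>0$ such that, for $0<\lambda\le cV^{-s/(2d)}$,
\[
\sup_{f\in\F^s}\inf_{\phi\in\NN(N,L)}\E_\lambda(f,\phi)\ge cV^{-(s-2)/d}.
\]
\end{enumerate}
\end{theorem}

If $L$ is at most a fixed power of $N$, or if $N$ is bounded, then $V$ is comparable to $N^2L^2\log N$. Both rates of Corollary \ref{cor:plain}, the second with $a\ge2s/d$, are then optimal up to constants. In the remaining cases the upper and lower bounds differ by at most a power of $\log(NL)/\log N$. This gap is open even for the uniform norm \cite{Nagler}, and we do not close it.

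We now compare with earlier work. At order zero, rates in terms of depth and width were obtained in \cite{Y18,Lu,Siegel,Yunfei}, and Nagler \cite{Nagler} recently proved the uniform rate $(N^2L^2\log N)^{-s/d}$ for all $s$. His theorem is our starting point. G\"uhring, Kutyniok and Petersen \cite{GKP} treated ReLU networks in $\W^{r,p}$ for $0\le r\le1$. Yang, Yang and Xiang \cite{YYX} obtained the rate of \cite{HY} in $\W^{1,\infty}$ with nearly matching lower bounds, and Li and Yang \cite{LY} studied $\W^{1,p}$ errors under constraints on the weights. The higher-order results of \cite{HY,YWYX,YH} use smoother activations. We know of no earlier optimal width--depth rate for ReLU networks at an order above one.

The closest precedents for Theorem \ref{thm:main}(c) are the density theorems of Ambrosio, Aziznejad, Brena and Unser \cite{AABU} for $d=2$ and of Ambrosio, Brena and Conti \cite{ABC} for all $d$. They approximate a function by continuous piecewise affine functions with convergence of the total mass $|D^2\phi|(\Omega)$, using triangulations locally aligned with the eigenvectors of the Hessian. We take from them the idea of freezing the Hessian on small cells and adapting the kinks to it. Our theorem is a local and quantitative version at the optimal network size. The difficulty is that the cells far outnumber the parameters, so the network must compute the directions of its kinks instead of storing them.

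Some adaptation is necessary. For $f=x_1x_2$ on the unit square, $\int_\Omega\|D^2f\|_*=2$, while the mass of the Hessian of the interpolant on the standard uniform triangulation tends to $4$. The form of \eqref{eq:E} is also dictated by the structure of ReLU networks. The measure $D^2\phi$ is singular, so it cannot converge to a nonzero $D^2f$ in the variation norm. Its density has rank one, so its variations in all Schatten norms coincide. By lower semicontinuity, the nuclear norm is then the only Schatten norm in which the masses can converge for general $f$ \cite{AABU}.

Unlike \cite{HY}, we do not give numerical values for the constants. As in that paper, the weights are not bounded and do not depend continuously on $f$. For the limits on rates that continuity would impose, see \cite{DHM}.

Section \ref{sec:pre} fixes notation and states the results that we quote. Section \ref{sec:relu} reduces Theorem \ref{thm:main} to a local statement and builds the required subnetworks, and Section \ref{sec:local} proves that statement. Sections \ref{sec:convex} and \ref{sec:lower} prove Theorems \ref{thm:convex} and \ref{thm:lower}.

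\section{Preliminaries}\label{sec:pre}

\subsection{Deep Neural Networks}

We use the following conventions.
\begin{enumerate}
\item The ReLU is $\sigma_1(x)=\max\{0,x\}$. A network of width $N$ and depth $L$ has at most $L$ hidden ReLU layers, each with at most $N$ neurons, followed by an affine output layer.
\item Unless stated otherwise, $C$ and $c$ are positive constants depending only on $s$ and $d$, which may change between occurrences. The same applies to constants implied by $\mathcal O(\cdot)$.
\item With $N\ge2$ and $L\ge1$ given, a network is \emph{admissible} if it has width $CN$ and depth $CL$. A number is \emph{moderate} if its absolute value is at most $N^{CL}$. For example, $n=N^2L^2\log_2N$ is moderate.
\item A real number passes through a layer as $x=\sigma_1(x)-\sigma_1(-x)$. Hence admissibility is preserved by a bounded number of compositions, parallel combinations, affine maps, maxima and minima.
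\item For $t\ge0$ let $\clip(w,t)=\max\{-t,\min\{w,t\}\}$. Since $\clip(w,0)=0$, a subnetwork that supplies $w$ only has to be correct where $t>0$.
\item For a matrix, $\|\cdot\|$ is the operator norm. Floors of vectors and matrices are taken entrywise.
\end{enumerate}

\subsection{Sobolev Spaces}

For an integer $m\ge0$ let $\|u\|_{\W^{m,p}}=\sum_{|\alpha|\le m}\|\partial^\alpha u\|_{L^p(\Omega)}$. For $r=m+\beta$ with $0<\beta<1$, put
\[
\|u\|_{\W^{r,p}}=\|u\|_{\W^{m,p}}+\sum_{|\alpha|=m}[\partial^\alpha u]_{\beta,p},\qquad
[w]_{\beta,p}^p=\beta(1-\beta)\int_\Omega\int_\Omega\frac{|w(x)-w(y)|^p}{|x-y|^{d+\beta p}}\,dx\,dy.
\]
For $p=\infty$, $[w]_{\beta,\infty}$ is the H\"older seminorm. The factor $\beta(1-\beta)$ only serves to make constants uniform in $r$.

A ReLU network $u$ is continuous and piecewise affine with finitely many pieces. Across an interior facet $\Sigma$ with unit normal $\nu_\Sigma$, its gradient jumps by $j_\Sigma\nu_\Sigma$ for some $j_\Sigma\in\R$. For Borel sets $A\subset\Omega$,
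\begin{equation}\label{eq:jumps}
D^2u(A)=\sum_\Sigma j_\Sigma\,\nu_\Sigma\nu_\Sigma^T\,\mathcal H^{d-1}(\Sigma\cap A),\qquad
|D^2u|(A)=\sum_\Sigma|j_\Sigma|\,\mathcal H^{d-1}(\Sigma\cap A).
\end{equation}
If $u$ is convex, then $|D^2u|=\tr D^2u$.

\begin{lemma}\label{lem:sob}
The following hold with constants depending only on $d$.
\begin{enumerate}[label=(\roman*)]
\item If $|w(x)-w(y)|\le\min\{a,b|x-y|\}$ on $\Omega$, then $[w]_{\beta,p}\le Ca^{1-\beta}b^\beta$.
\item If $\|w\|_{L^\infty}\le Mh$, the total variation of $w$ on $\Omega$ is at most $M$, and $\beta p<1$, then
\[
[w]_{\beta,p}\le CM\Big(\frac{1-\beta}{1-\beta p}\Big)^{1/p}h^{1-\beta}.
\]
\item Let $A$ be an open box with sides at least $\lambda$, let $u$ be continuous and piecewise affine, and let $w\in C^2(\overline A)$. If $|\nabla u-\nabla w|\le\varepsilon$ a.e.\ in $A$, then
\[
\Big\|D^2u(A)-\int_AD^2w\Big\|_*\le C\varepsilon|A|/\lambda.
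\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear for $p=\infty$. For finite $p$, use polar coordinates and
\[
\int_0^\infty\min\{a,bt\}^pt^{-1-\beta p}\,dt=\frac{a^{(1-\beta)p}b^{\beta p}}{p\beta(1-\beta)}.
\]
In (ii), the $L^1$ norm of $w(\cdot+z)-w$ on $\Omega\cap(\Omega-z)$ is at most $M|z|$, and its $L^\infty$ norm is at most $2Mh$. The $p$-th power of its $L^p$ norm is thus at most $(2Mh)^p\min\{1,|z|/h\}$. Now use
\[
\int_0^\infty\min\{1,t/h\}\,t^{-1-\beta p}\,dt=\frac{h^{-\beta p}}{\beta p(1-\beta p)}.
\]
For (iii), take product cutoffs $\chi_k\in C_c^\infty(A)$ with $0\le\chi_k\le1$, $\chi_k\to1$ on $A$, and $\int|\partial_i\chi_k|\le2|A|/\lambda$. Integration by parts gives $|\langle\partial_i\partial_j(u-w),\chi_k\rangle|\le2\varepsilon|A|/\lambda$. Let $k\to\infty$.
\end{proof}

\subsection{Auxiliary Results on Neural Networks}

We quote two results on networks. The first is the case of integer smoothness of Nagler's theorem.

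\begin{proposition}[{Uniform approximation \cite[Theorem 3.1]{Nagler}}]\label{prop:nagler}
For $f\in\F^s$, $N\ge2$ and $L\ge1$, there is a ReLU network $\psi$ of width $CN$ and depth $CL$ with $|f-\psi|\le C(N^2L^2\log N)^{-s/d}$ on $[0,1]^d$.
\end{proposition}

\begin{proposition}[{VC dimension \cite[Theorems 7 and 10]{BHLM}}]\label{prop:vc}
For $N\ge2$ and $L\ge1$, the sets $\{x\in\R^d:\phi(x)>0\}$ with $\phi\in\NN(N,L)$ have VC dimension at most $CN^2L^2\min\{\log_2(NL),N\}$.
\end{proposition}

\section{Proof of the Main Results}

The construction has three scales. Information about $f$ is stored on a grid of spacing $1/K$. The Hessian is frozen on \emph{cells}, the open cubes of a much finer grid of spacing $\rho$. The kinks of the network have a still finer spacing, of order $h$. We set
\begin{equation}\label{eq:scales}
K=\lceil n^{1/d}\rceil,\qquad T=5K^s,\qquad\theta=\frac1T,\qquad
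\rho=\frac1{KT^2N^L},\qquad h=\theta\rho.
\end{equation}
Then $1/\rho$ and $1/h$ are moderate integers, $K\rho\le\theta^2$, and $h\le K^{-s}N^{-L}$.

\subsection{Approximation by ReLU Networks}\label{sec:relu}

Theorem \ref{thm:main} follows from the next result, which compares a network with a smooth substitute $g$ for $f$.

\begin{theorem}\label{thm:local}
For $f\in\F^s$ there is $g\in C^3([0,1]^d)$ with
\begin{equation}\label{eq:g}
\|\partial^\alpha(f-g)\|_{L^\infty}\le CK^{|\alpha|-s}\quad(|\alpha|\le2),\qquad
\|\partial^\alpha g\|_{L^\infty}\le CK\quad(|\alpha|=3),
\end{equation}
and there is an admissible network $\phi$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\phi-g|\le Ch^2$ and $|\nabla\phi-\nabla g|\le Ch$ a.e.\ in $\Omega$;
\item $|D^2\phi|(E\cap\Omega)\le Ch^d$ for every closed axis-parallel cube $E$ of side $h$;
\item $|D^2\phi|(Q)\le\int_Q\|D^2g\|_*+C\theta\rho^d$ for every cell $Q$.
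\end{enumerate}
\end{theorem}

We postpone its proof to Section \ref{sec:local} and first derive its consequences. Note that \eqref{eq:g} bounds the derivatives of $g$ of order at most two by $C$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:g} and (i), $|f-\phi|\le CK^{-s}$ and $|\nabla(f-\phi)|\le CK^{1-s}$. Together with Lemma \ref{lem:sob}(i), this gives (a).

For (b), let $\beta=r-1$. Lemma \ref{lem:sob}(i) and \eqref{eq:g} give $[\partial_i(f-g)]_{\beta,p}\le CK^{r-s}$. The function $\partial_i(g-\phi)$ is bounded by $Ch$, and summing (ii) over a grid shows that its total variation is at most $C$. By Lemma \ref{lem:sob}(ii),
\[
[\partial_i(g-\phi)]_{\beta,p}\le C\Big(\frac{2-r}{1+p-rp}\Big)^{1/p}h^{2-r}.
\]
Since $h\le N^{-L}$, (b) follows.

For (c), let $A$ have sides at least $\lambda=N^{-L}$, so that $h/\lambda\le\rho/\lambda\le\theta$. Lemma \ref{lem:sob}(iii) gives
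\begin{equation}\label{eq:mean}
\Big\|D^2\phi(A)-\int_AD^2g\Big\|_*\le C\theta|A|.
\end{equation}
On a cell $Q$, the oscillation of $D^2g$ is at most $CK\rho\le C\theta$. The same lemma therefore yields
\[
|D^2\phi|(Q)\ge\|D^2\phi(Q)\|_*\ge\int_Q\|D^2g\|_*-C\theta\rho^d.
\]
The boundary of $Q$ is covered by $CT^{d-1}$ cubes of side $h$, so (ii) and (iii) give
\[
|D^2\phi|(\overline Q\cap\Omega)\le\int_Q\|D^2g\|_*+C\theta\rho^d.
\]
Sum the lower bound over the cells contained in $A$, and the upper bound over the cells whose closures meet $A$. These two families have volume at least $(1-2\theta)^d|A|$ and at most $(1+2\theta)^d|A|$, respectively. Hence
\begin{equation}\label{eq:mass}
\Big|\,|D^2\phi|(A)-\int_A\|D^2g\|_*\Big|\le C\theta|A|.
\end{equation}
Replacing $g$ by $f$ in \eqref{eq:mean} and \eqref{eq:mass} costs $CK^{2-s}|A|$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plain}]
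Apply Theorem \ref{thm:main} with $N'=\lfloor N/C\rfloor$ and $L'=\lfloor L/C\rfloor$. For $N_0$ large we have $N'\ge\max\{2,\sqrt N\}$, so $(N')^{-L'}\le N^{-L'/4}2^{-L'/2}$. This is below any prescribed negative power of $NL$ once $L_0$ is large, which gives both estimates. For the last assertion take $N=N_0$, so that there are $\mathcal O(L)$ parameters.
\end{proof}

The subnetworks needed for Theorem \ref{thm:local} are built in four steps.
\begin{enumerate}
\item We divide, and multiply by integers, without error. An approximate product would add kinks and so change $|D^2\phi|$.
\item We realize piecewise affine interpolants on grids of moderate size.
\item We approximate the square root of a positive semidefinite matrix. This will supply the directions of the kinks.
\item We construct $g$ and compute its derivatives exactly at the nodes of the finest grid.
\end{enumerate}

The first lemma is long division, implemented by digit extraction as in \cite{BMM,BHLM}.

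\begin{lemma}\label{lem:div}
Let $B\ge2$ and $m\ge1$ be integers, and let $\gamma,M>0$. There is a ReLU network of width $4B+4$ and depth $2m+2$ that maps $(a,b,y)$ to $\lfloor a/b\rfloor\,y$ whenever
\[
0<b\le M,\qquad|y|\le M,\qquad|a|<B^mb,\qquad a-b\lfloor a/b\rfloor\le b-\gamma.
\]
\end{lemma}

\begin{proof}
Start with $z=a+B^mb$ and $w=-B^my$. For $j=m,m-1,\dots,0$, let $\chi_i$ be the indicator of $z\ge iB^jb$ for $1\le i<B$, and update
\[
z\leftarrow z-B^j\sum_i\chi_ib,\qquad w\leftarrow w+B^j\sum_i\chi_iy.
\]
Before step $j$ we have $0\le z<B^{j+1}b$. Thus $\sum_i\chi_i$ is the coefficient of $B^j$ in the base $B$ expansion of $\lfloor a/b\rfloor+B^m$, and the final $w$ is $\lfloor a/b\rfloor y$.

Each $t=z-iB^jb$ is congruent to $a$ modulo $b$, so either $t\ge0$ or $t\le-\gamma$. Hence $\chi_i=\sigma_1(1+t/\gamma)-\sigma_1(t/\gamma)$. For $\chi\in\{0,1\}$ and $|x|\le M$,
\[
\chi x=\sigma_1(x+M(\chi-1))-\sigma_1(-x+M(\chi-1)).
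\]
A step therefore takes two layers, each with at most $4(B-1)$ neurons and eight more to carry $z,w,b,y$.
\end{proof}

If $(a,b)$ ranges over a finite set, a suitable $\gamma$ always exists, and the size of the network does not depend on it. Taking $B=N$, we see that admissible networks carry out the following operations exactly:
\begin{itemize}
\item the floor of a moderate number that ranges over a finite set;
\item the product of a moderate integer and a real number from a bounded set;
\item the evaluation of a fixed integer polynomial at moderate integers.
\end{itemize}
We use these operations without further mention.

Next, consider the triangulation of $\R^d$ by the hyperplanes $y_i\in\Z$ and $y_i-y_j\in\Z$. Its nodal basis function at the origin is
\[
\Lambda(y)=\sigma_1\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big)\le\sigma_1(1-|y|_\infty).
\]
The next lemma uses composed sawtooth functions as in \cite{Y17}, and residue classes of nodes as in \cite{Y18}.

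\begin{lemma}\label{lem:interp}
Let $S$ be a moderate positive integer.
\begin{enumerate}[label=(\roman*)]
\item An admissible network equals $\dist(y,\Z)$ on $[-S,S]$.
\item Let $G$ be an admissible network whose values on $\{0,\dots,S\}^d$ are moderate integers. Then an admissible network equals $\sum_{v\in\{0,\dots,S\}^d}G(v)\Lambda(y-v)$ on $[0,S]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\delta(y)=\dist(y,\Z)$. Then $\delta(Ny)=\delta(N\delta(y))$, and $z\mapsto\delta(Nz)$ has $N$ affine pieces on $[0,1/2]$. Choose $m\le CL$ with $N^m\ge S$. Compute $\delta(y/N^m)$ with four neurons, and then apply $z\mapsto\delta(Nz)$ a total of $m$ times.

(ii) For $\kappa\in\{0,1,2\}^d$ let
\[
t_\kappa(y)=\sigma_1\big(1-\max_i\dist(y_i-\kappa_i,3\Z)\big),
\]
which is admissible by (i). If $t_\kappa(y)>0$, there is a unique $v\equiv\kappa\pmod3$ with $|y-v|_\infty<1$, and it lies in $\{0,\dots,S\}^d$. Its coordinates are $v_i=\kappa_i+3\lfloor(y_i-\kappa_i+1)/3\rfloor$, and the remainder in this division is less than $2$. Lemma \ref{lem:div} thus gives an admissible $w_\kappa$ that equals $G(v)\Lambda(y-v)$ wherever $t_\kappa>0$.

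Let $M=\max_v|G(v)|$. Since $\Lambda(y-v)\le t_\kappa(y)$ for every $v\equiv\kappa$,
\[
\clip(w_\kappa(y),Mt_\kappa(y))=\sum_{v\equiv\kappa}G(v)\Lambda(y-v)\qquad\text{for all }y\in[0,S]^d.
\]
Now sum over $\kappa$.
\end{proof}

For the square root we apply the trapezoidal rule to a resolvent integral, a standard method of numerical analysis \cite{Stenger,HHT}. Its terms can be evaluated in parallel, which matters when $L$ is small compared with $\log N$.

\begin{lemma}\label{lem:sqrt}
Let $P$ be an integer with $3\le P\le(NL)^{C_0}$. There is an admissible network that maps every symmetric $d\times d$ matrix $A$ with entries in $P^{-2}\Z$ and $0\preceq A\preceq C_0I$ to a symmetric matrix $\mathcal S(A)$ with entries in $P^{-1}\Z$ and
\[
\|\mathcal S(A)-A^{1/2}\|\le C/P.
\]
The constants here may also depend on $C_0$.
\end{lemma}

\begin{proof}
Put $\xi=1/\ln P\le1$, $j_0=\lceil\ln^2P\rceil$ and $w_j=(2\xi/\pi)e^{j\xi}$. Recall that $\int_\R e^{-i\tau u}\sech u\,du=\pi\sech(\pi\tau/2)$. For $z>0$, Poisson summation gives
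\[
\sum_{j\in\Z}\frac{w_jz}{z+e^{2j\xi}}
=\frac{\xi\sqrt z}{\pi}\sum_{j\in\Z}\sech(j\xi-\ln\sqrt z)
=(1+\varepsilon)\sqrt z,\qquad|\varepsilon|\le4\sum_{m\ge1}P^{-\pi^2m}.
\]
For $0\le z\le C_0$, the $j$-th term on the left is at most $C\xi e^{-|j|\xi}$, so the terms with $|j|>j_0$ sum to at most $C/P$. For $|j|\le j_0$ we have $e^{2j\xi}\ge(eP)^{-2}$. Rounding $e^{2j\xi}$ up to a number $t_j\in P^{-5}\Z$ therefore changes the $j$-th term by a relative amount of at most $e^2P^{-3}$. By the spectral theorem,
\begin{equation}\label{eq:quad}
\Big\|A^{1/2}-\sum_{|j|\le j_0}w_jA(A+t_jI)^{-1}\Big\|\le C/P.
\end{equation}
Define the symmetric matrices
\[
R_j=P^{-2}\lfloor P^2A(A+t_jI)^{-1}\rfloor,\qquad
\mathcal S(A)=P^{-1}\Big\lfloor P\sum_{|j|\le j_0}w_jR_j\Big\rfloor.
\]
As $\sum_{|j|\le j_0}w_j\le CP$, the error bound follows from \eqref{eq:quad}.

It remains to bound the size. The matrix $A$ ranges over a finite set. By Cramer's rule, each entry of $P^2R_j$ is obtained from the integers $P$, $P^5t_j$ and the entries of $P^5A$ by a bounded number of additions and multiplications and one division with remainder. The divisor is positive, and all integers involved are at most $P^C$ in absolute value. Use Lemma \ref{lem:div} with $B=\lceil\sqrt N\rceil$. Since $\log P/\log B\le C(1+\log L)$, each $R_j$ needs width $CB$ and depth $C(1+\log L)$.

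We compute $B$ of the matrices $R_j$ at a time, carrying along $A$ and the partial sum. The width is $CB^2\le CN$, and the number of rounds is
\[
\lceil(2j_0+1)/B\rceil\le1+C\log^2(NL)/\sqrt N\le C(1+\log L)^2.
\]
Including the final floor, the depth is at most $C(1+\log L)^3\le CL$.
\end{proof}

Finally, we obtain $g$ by quasi-interpolation of the values of a uniform approximant.

\begin{proposition}\label{prop:g}
For $f\in\F^s$ there are $g\in C^3([0,1]^d)$ satisfying \eqref{eq:g} and a moderate positive integer $Z$ with the following property. For $|\alpha|\le2$ and $v\in\{0,\dots,1/h\}^d$, the number $Z\,\partial^\alpha g(hv)$ is a moderate integer, and an admissible network computes it from $v$.
\end{proposition}

\begin{proof}
Let $\mathcal B\in C^3(\R)$ be the cardinal B-spline of degree four, which is supported in $[0,5]$. Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange basis for the nodes $0,\dots,s-1$, and put
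\[
\omega(x)=\sum_{i=0}^{s-1}\mathcal B(x+i)\,\ell_i(x+i).
\]
Then $\omega\in C^3(\R)$ is supported in $(-R,R)$, where $R=s+4$. Between consecutive integers it is a polynomial with rational coefficients. For a polynomial $u$ of degree less than $s$,
\[
\sum_ku(k)\,\omega(x-k)=\sum_j\mathcal B(x-j)\sum_{i=0}^{s-1}u(j+i)\,\ell_i(x-j)=u(x).
\]

Extend $f$ to $\R^d$ by reflection in each variable \cite{Hestenes}, with $C^s$ norm at most $C$. After rescaling, Proposition \ref{prop:nagler} gives an admissible $\psi$ with $|f-\psi|\le CK^{-s}$ on $[-R,1+R]^d$. Define
\[
c_k=K^{-s}\lfloor K^s\psi(k/K)\rfloor,\qquad
g(x)=\sum_{k\in\{-R,\dots,K+R\}^d}c_k\prod_{i=1}^d\omega(Kx_i-k_i).
\]
Fix $x\in[0,1]^d$, and let $u$ be the Taylor polynomial of $f$ at $x$ of degree $s-1$. Near $x$, the function $g-u$ is given by the same sum with coefficients $c_k-u(k/K)$. Only $\mathcal O(1)$ terms contribute, and their coefficients are $\mathcal O(K^{-s})$. Thus $|\partial^\alpha(g-u)(x)|\le CK^{|\alpha|-s}$ for $|\alpha|\le3$. Moreover, $\partial^\alpha u(x)=\partial^\alpha f(x)$ if $|\alpha|<s$, and $\partial^\alpha u=0$ otherwise. Since $s\ge2$ and $f\in\F^s$, this proves \eqref{eq:g}.

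Let $J=1/(Kh)$, a moderate integer. Given $v$, compute $m=\lfloor v/J\rfloor$ and $e=v-Jm$. Then
\[
\partial^\alpha g(hv)=K^{|\alpha|}\sum_{|l|_\infty\le R}c_{m+l}\prod_{i=1}^d\omega^{(\alpha_i)}(e_i/J-l_i).
\]
On $[0,1]$, each $\omega^{(\alpha_i)}(\cdot-l_i)$ is a fixed rational polynomial of degree at most $s+3$. Take $Z=Z_0K^sJ^{d(s+3)}$, where the integer $Z_0=Z_0(s,d)$ clears the denominators. Then $Z\,\partial^\alpha g(hv)$ is a fixed integer polynomial in $K$, $J$, $e$ and the integers $K^sc_{m+l}$. The latter are computed by $(2R+1)^d$ copies of $\psi$, each followed by a floor.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}

\begin{proof}
Take $g$ from Proposition \ref{prop:g}. By Lemma \ref{lem:interp}, its interpolant
\[
\Phi(x)=\sum_vg(hv)\Lambda(x/h-v)
\]
is realized on $[0,1]^d$ by an admissible network. Since $D^2g$ is bounded,
\begin{equation}\label{eq:Phi}
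|\Phi-g|\le Ch^2,\qquad|\nabla\Phi-\nabla g|\le Ch.
\end{equation}
The Hessian of $\Phi$ generally has too much mass, so we use $\Phi$ only near the boundaries of the cells.

\medskip\noindent\emph{Step 1: splitting the Hessian.}
Let $Q=a+(0,\rho)^d$ be a cell. Put $P=T^2$, so that $3\le P\le(NL)^C$, and let $H=P^{-1}\lfloor PD^2g(a)\rfloor$. By Lemma \ref{lem:sqrt}, there is an integer $C_1$ such that $\mathcal S(H^2)$ is within $C_1/P$ of $|H|=(H^2)^{1/2}$. The matrices
\[
A_\pm=\mathcal S(H^2)\pm H+(C_1/P)I\succeq|H|\pm H\succeq0
\]
are bounded by $C$ and have entries in $P^{-1}\Z$. Apply the lemma again, with a larger $C_0$, to get $B_\pm=\mathcal S(A_\pm)$. Then $\|B_\pm\|\le C$ and $\|B_\pm^2-A_\pm\|\le C/P=C\theta^2$. Since $\tr|H|=\|H\|_*$, it follows that
\begin{equation}\label{eq:split}
\big\|\tfrac12(B_+^2-B_-^2)-D^2g(a)\big\|\le C\theta^2,\qquad
\tfrac12\tr(B_+^2+B_-^2)\le\|D^2g(a)\|_*+C\theta^2.
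\end{equation}

\medskip\noindent\emph{Step 2: the approximant on a cell.}
Let $q$ be the piecewise affine interpolant of $z^2$ with nodes $\theta\Z$. It is convex, with $|q(z)-z^2|\le\theta^2/4$ and $|q'(z)-2z|\le\theta$. For $x\in\overline Q$ put $y=(x-a)/\rho$ and
\[
U_\pm(x)=\frac{\rho^2}4|B_\pm y|^2,\qquad
u_\pm(x)=\frac{\rho^2}4\sum_{i=1}^dq\big((B_\pm y)_i\big).
\]
The functions $u_\pm$ are convex and piecewise affine, and $D^2U_\pm=B_\pm^2/2$. As $h=\theta\rho$,
\begin{equation}\label{eq:u}
|u_\pm-U_\pm|\le Ch^2,\qquad|\nabla u_\pm-\nabla U_\pm|\le Ch.
\end{equation}
Define
\[
\phi_Q(x)=g(a)+\nabla g(a)\cdot(x-a)+u_+(x)-u_-(x).
\]
The function $g(x)-g(a)-\nabla g(a)\cdot(x-a)-U_+(x)+U_-(x)$ vanishes at $a$ together with its gradient. By \eqref{eq:g} and \eqref{eq:split}, its Hessian on $Q$ is at most $C(K\rho+\theta^2)\le C\theta^2$. With \eqref{eq:u}, this gives
\begin{equation}\label{eq:phiQ}
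|\phi_Q-g|\le Ch^2,\qquad|\nabla\phi_Q-\nabla g|\le Ch\qquad\text{a.e.\ in }Q.
\end{equation}

\medskip\noindent\emph{Step 3: joining the cells.}
By \eqref{eq:Phi} and \eqref{eq:phiQ}, there is $C_2$ with $|\phi_Q-\Phi|\le C_2h^2$ on every cell. Put
\[
\delta(x)=\min_i\dist(x_i,\rho\Z),\qquad
\tau(x)=C_2h^2\min\{1,\sigma_1(\delta(x)/h-1)\},
\]
and define, on each closed cell,
\begin{equation}\label{eq:phi}
\phi=\Phi+\clip(\phi_Q-\Phi,\tau).
\end{equation}
Where $\delta\le h$ we have $\phi=\Phi$, so $\phi$ is well defined and continuous. On the core $Q^0=\{x\in Q:\delta(x)>2h\}$ we have $\phi=\phi_Q$. The core is a cube of side $(1-4\theta)\rho\ge\rho/5$.

\medskip\noindent\emph{Step 4: the estimates.}
At almost every point, $\nabla\phi$ is one of $\nabla\phi_Q$ and $\nabla\Phi\pm\nabla\tau$. Since $\tau\le Ch^2$ and $|\nabla\tau|\le Ch$, (i) follows from \eqref{eq:Phi} and \eqref{eq:phiQ}.

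For (ii), let $E'$ be the intersection with $\Omega$ of the open cube of side $3h$ concentric with $E$. It meets at most $2^d$ cells. In each of them, $(B_\pm y)_i$ varies over $E'$ by at most $C\theta$, so $\phi_Q$ has $\mathcal O(1)$ affine pieces there. The same is true of $\Phi$ and $\tau$. By \eqref{eq:phi}, the restriction of $\phi$ to $E'$ is a continuous selection from $\mathcal O(1)$ affine functions. Its kinks lie on the $\mathcal O(1)$ hyperplanes on which two of these functions agree, and so have area at most $Ch^{d-1}$. By (i) and the continuity of $\nabla g$, every jump of $\nabla\phi$ is at most $Ch$. Now \eqref{eq:jumps} gives (ii).

For (iii), cover $Q\setminus Q^0$ by $CT^{d-1}$ cubes of side $h$. Then (ii) gives $|D^2\phi|(Q\setminus Q^0)\le C\theta\rho^d$. On the core we use, in turn, the convexity of $u_\pm$, Lemma \ref{lem:sob}(iii) with \eqref{eq:u}, and \eqref{eq:split}:
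\begin{align*}
|D^2\phi|(Q^0)&\le\tr D^2u_+(Q^0)+\tr D^2u_-(Q^0)\\
&\le\tfrac12\tr(B_+^2+B_-^2)\,\rho^d+Ch\rho^{d-1}\\
&\le\big(\|D^2g(a)\|_*+C\theta\big)\rho^d.
\end{align*}
Since $D^2g$ oscillates by at most $C\theta^2$ on $Q$, (iii) follows.

\medskip\noindent\emph{Step 5: width and depth.}
The function $\tau$ is admissible by Lemma \ref{lem:interp}(i). In view of \eqref{eq:phi}, it suffices to give one admissible network that outputs $\phi_Q(x)$ whenever $x\in Q$ and $\delta(x)>h$. It consists of the following subnetworks.
\begin{enumerate}
\item The corner $a=\rho\lfloor x/\rho\rfloor$ is computed by Lemma \ref{lem:div} with $\gamma=h$. This also gives $y$.
\item The values $g(a)$, $\nabla g(a)$ and $D^2g(a)$ are computed by Proposition \ref{prop:g}, since $a\in h\Z^d$.
\item The matrices $H$ and $H^2$ are computed by exact arithmetic, and $B_\pm$ by three uses of Lemma \ref{lem:sqrt}.
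\item The products $\nabla g(a)\cdot(x-a)$ and $B_\pm y$ are computed exactly, since $Z\nabla g(a)$ and $PB_\pm$ have moderate integer entries.
\item The $2d$ values of $q$ are computed by Lemma \ref{lem:interp}(ii) in dimension one, after a shift. Indeed, the arguments are bounded by $C$, and $q(\theta j)=\theta^2j^2$ for $j\in\Z$.
\end{enumerate}
There are boundedly many subnetworks and each is admissible. Hence $\phi$ is admissible.
\end{proof}

\subsection{Approximation by Convex ReLU Networks}\label{sec:convex}

For a strongly convex target, an envelope of tangent planes replaces the construction above. In this subsection constants may also depend on $\mu$.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
It suffices to find a convex admissible $\phi$ satisfying (i)--(iii) of Theorem \ref{thm:local}. Since $s\ge3$, \eqref{eq:g} gives $D^2g\succeq(\mu/2)I$ for $n\ge n_0$. For $v\in\{0,\dots,1/h\}^d$, let $\ell_v(x)=g(hv)+\nabla g(hv)\cdot(x-hv)$. On $[0,1]^d$,
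\[
\tfrac\mu4|x-hv|^2\le g(x)-\ell_v(x)\le C|x-hv|^2.
\]
The convex function $\phi=\max_v\ell_v$ therefore satisfies $0\le g-\phi\le Ch^2$. Moreover, every maximizing $v$ satisfies $|x/h-v|_\infty\le R$, for an integer $R=R(s,d,\mu)$. This gives (i). It also shows that $\phi$ has $\mathcal O(1)$ affine pieces on any cube of side $3h$, so (ii) follows as in Step 4. By convexity, $|D^2\phi|=\tr D^2\phi$ and $\|D^2g\|_*=\tr D^2g$. Hence (iii) follows from Lemma \ref{lem:sob}(iii).

To realize $\phi$, put $m=2R+3$ and, for $\kappa\in\{0,\dots,m-1\}^d$,
\[
t_\kappa(x)=\min\big\{1,\sigma_1\big(R+1-\max_i\dist(x_i/h-\kappa_i,m\Z)\big)\big\}.
\]
Where $t_\kappa>0$, there is a unique $v\equiv\kappa\pmod m$ with $|x/h-v|_\infty<R+1$. Its coordinates are $v_i=\kappa_i+m\lfloor(x_i/h-\kappa_i+R+1)/m\rfloor$, with remainder less than $m-1$. Let $v'$ be the projection of $v$ onto $[0,1/h]^d$. By Lemma \ref{lem:div} and Proposition \ref{prop:g}, an admissible $w_\kappa$ equals $\ell_{v'}(x)$ wherever $t_\kappa(x)>0$.

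Let $M$ bound all the $|\ell_v|$ on $[0,1]^d$. Then $\min\{w_\kappa,M(2t_\kappa-1)\}\le\phi$ on $[0,1]^d$. Equality holds at $x$ when $\kappa$ is the class of a maximizing node, since then $t_\kappa(x)=1$. So $\phi$ is the maximum of these $m^d$ admissible networks.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We follow the VC dimension method of Yarotsky \cite{Y17}, with the averaging argument that Siegel \cite{Siegel} used for $L^p$ errors. To treat all orders together, we apply it to the second difference
\[
\Delta_tu(x)=u(x+te_1)-2u(x)+u(x-te_1).
\]

\begin{lemma}\label{lem:hard}
There are a positive integer $K\le CV^{1/d}$, a set $U\subset[\frac3{8K},1-\frac3{8K}]^d$ and $f\in\F^s$ such that, with $t=1/(4K)$,
\[
\|\Delta_t(f-\phi)\|_{L^1(U)}\ge cK^{-s}\qquad\text{for every }\phi\in\NN(N,L).
\]
\end{lemma}

\begin{proof}
By Proposition \ref{prop:vc}, the VC dimension of $\NN(3N,L)$ is at most a positive integer $V'\le CV$. Let $K=\lceil(50V')^{1/d}\rceil$, $I=\{0,\dots,K-1\}^d$ and $m=K^d$. By Sauer's lemma, these networks produce at most $(em/V')^{V'}<e^{m/8}$ sign patterns on $I/K$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ patterns. Some $\epsilon\in\{\pm1\}^I$ therefore differs from each of the network patterns in more than $m/4$ places.

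Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta(y)=y_1^2$ on $[1/8,7/8]^d$. Put
\[
f(x)=c_1K^{-s}\sum_{k\in I}\epsilon_k\,\zeta(Kx-k),\qquad Y=[3/8,5/8]^d,\qquad U=\bigcup_{k\in I}(k+Y)/K,
\]
where $c_1=c_1(s,d)>0$ is so small that $f\in\F^s$. For $y\in Y$ we have $\Delta_tf((k+y)/K)=c_1K^{-s}\epsilon_k/8$. On the other hand, $x\mapsto\Delta_t\phi(x+y/K)$ belongs to $\NN(3N,L)$. By the choice of $\epsilon$,
\[
K^{-d}\sum_{k\in I}|\Delta_t(f-\phi)((k+y)/K)|\ge c_1K^{-s}/32.
\]
Integrating over $y\in Y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) If $\phi$ is not affine on $\Omega$, some $w=\partial_i\phi$ jumps across a facet. Then $D^2\phi$ is a nonzero singular measure and $w$ has no continuous representative. This settles the cases $r\ge2$ and $p=\infty$. Otherwise, let $\beta=r-1$. We have $\int|w(x+z)-w(x)|^p\,dx\ge c_\phi|z|$ for all small $z$ in a cone around the normal of the facet. Hence $[w]_{\beta,p}=\infty$ when $\beta p\ge1$.

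(b) For $0\le r<2$ and $0<t\le1/4$, we claim that
\begin{equation}\label{eq:diff}
\|\Delta_tu\|_{L^1((t,1-t)\times(0,1)^{d-1})}\le C(d,r,p)\,t^r\|u\|_{\W^{r,p}}.
\end{equation}
This is immediate for $r=0$ and $r=1$. For $0<\beta<1$ and $p<\infty$, average the inequality
\[
|w(x+te_1)-w(x)|^p\le2^p\big(|w(x+te_1)-w(z)|^p+|w(z)-w(x)|^p\big)
\]
over the $z\in\Omega$ with $|z-x|<t$, a set of measure at least $ct^d$. Integration in $x$ gives $\|w(\cdot+te_1)-w\|_{L^p}\le C(d,\beta,p)\,t^\beta[w]_{\beta,p}$, which also holds for $p=\infty$. Taking $w=u$ proves \eqref{eq:diff} for $0<r<1$. For $1<r<2$, take $w=\partial_1u$ and use
\[
\Delta_tu(x)=\int_0^t\big(w(x+\tau e_1)-w(x+(\tau-t)e_1)\big)\,d\tau.
\]

Lemma \ref{lem:hard} and \eqref{eq:diff} give the lower bound $cV^{-(s-r)/d}$. For the other term we count pieces, as in \cite{Y17}. On each line parallel to $e_1$, a network $\phi\in\NN(N,L)$ has at most $M=(N+1)^L$ affine pieces. Take $f=x_1^2/2$ and $t=1/(8M)$. Then $\Delta_tf=t^2$, while on each such line $\Delta_t\phi=0$ outside a set of length $2tM=1/4$. The left side of \eqref{eq:diff} for $u=f-\phi$ is thus at least $t^2/2$, and $\|f-\phi\|_{\W^{r,p}}\ge cM^{-(2-r)}$.

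(c) Take $K,U,t,f$ from Lemma \ref{lem:hard}. For $c$ small, the assumption on $\lambda$ gives $\lambda\le1/(8K)$, since $s\ge2$. Let $u=f-\phi$ and $\eta=\E_\lambda(f,\phi)$. We may assume $\eta\le1$, and then $A=\Omega$ in \eqref{eq:E} shows that the measure $D^2u$ has variation at most $C$.

Let $u_\lambda(x)$ be the mean of $u$ over $A_x=x+(-\lambda/2,\lambda/2)^d$, defined on $\Omega'=(\lambda/2,1-\lambda/2)^d$. Its distributional derivative is $\partial_1^2u_\lambda(x)=\lambda^{-d}(\partial_1^2u)(A_x)$, which is bounded by $\eta$. Hence $|\Delta_tu_\lambda|\le\eta t^2$ on $U$. For $z\in(-\lambda/2,\lambda/2)^d$,
\[
\int_{\Omega'}|u(x+z)-2u(x)+u(x-z)|\,dx\le|z|^2\,|D^2u|(\Omega)\le C\lambda^2.
\]
Averaging in $z$ gives $\|u-u_\lambda\|_{L^1(\Omega')}\le C\lambda^2$. The sets $U$ and $U\pm te_1$ lie in $\Omega'$, so Lemma \ref{lem:hard} yields a constant $c_2=c_2(s,d)>0$ with
\[
c_2K^{-s}\le\|\Delta_tu\|_{L^1(U)}\le\eta K^{-2}+C\lambda^2.
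\]
If $\lambda\le cV^{-s/(2d)}$ with $c$ small, the last term is at most $c_2K^{-s}/2$. Therefore $\eta\ge c_2K^{2-s}/2\ge cV^{-(s-2)/d}$.
\end{proof}

\section{Conclusions}

Deep ReLU networks approximate $C^s$ functions at the rate $(N^2L^2\log N)^{-(s-r)/d}$ at every Sobolev order $r\ge0$ that their regularity permits. The same rate holds at order two for the Hessian measure and its mass, and convexity of strongly convex targets can be kept at no loss in rate. It remains open whether $\log N$ is the right logarithm when the width is unbounded and the depth is superpolynomial in it. Versions with bounded weights, or with constants polynomial in $d$, also remain to be studied.

\end{document}
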